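\documentclass[aps,prb,onecolumn,amsmath,amssymb]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{A short derivation of the density correlation function of almost
diagonal random matrices to first order in the hopping}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Kravtsov, Yevtushenko, Snajberk and Cuevas used the supersymmetric virial
expansion to find the density correlation function of almost diagonal Gaussian
orthogonal and unitary matrices to first order in the hopping strength $b$. We
give an elementary proof of their formulas. For any fixed matrix size and
$b\to0$ at fixed $bt$, a shift of the diagonal and a commutator bound reduce the
problem to the Rabi oscillation of two sites. For the critical power-law
ensemble the first-order term contains the scaling law, the L\'evy tail and the
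multifractal logarithm, and it gives Chalker's function as a Gaussian average of
one elementary integral. A separate estimate for this ensemble, with the mean of
the two energies held fixed, bounds the off-diagonal remainder uniformly in the
matrix size for $1\ll t\ll b^{-10/9}$.
\end{abstract}

\maketitle

\section{Introduction}

Critical eigenfunctions of a disordered system are multifractal, and this
affects the way a wave packet spreads. For a Hamiltonian $H$ on the sites
$1,\dots,N$, the spreading at zero energy is measured by the density correlation
function and its Laplace transform,
\begin{equation}\label{def}
\D_{mn}(t)=2\pi\av{[\delta(H)]_{mn}\,[e^{itH}]_{nm}},\qquad
\tilde\D_{mn}=\int_0^\infty e^{-pt}\,\D_{mn}(t)\,dt,\qquad p=-i\omega .
\end{equation}
Brackets denote the ensemble average, and $\mathrm{Re}\,p>0$. The averaged
$\delta$-function is the value at zero of a continuous density in the energy.

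Chalker \cite{Chalker} proposed that at criticality the spatial Fourier
transform of $\tilde\D$ has the form
\begin{equation}\label{chalker}
\tilde\D(\kappa)=\frac{2\pi\rho_0}{p\,[1+f(x)]},\qquad x=|\kappa|L .
\end{equation}
Here $\rho_0$ is the density of states and, in one dimension, $L\propto1/p$. At
large $x$ he conjectured $f\propto x^{d_2}$, where $d_2$ is the correlation
dimension of the eigenfunctions. The corresponding law at distances $r\ll t$ is
$\D\propto r^{-1}(r/t)^{d_2}$. At small $x$, a term of $f$ linear in $x$ is
singular in $\kappa$. It corresponds to a tail $\D\propto t/r^2$, that is, to
L\'evy flights.

Both regimes can be studied in the almost diagonal Gaussian ensembles
\begin{equation}\label{model}
H=\mathrm{diag}(\varepsilon_1,\dots,\varepsilon_N)+bV,\qquad
V=V^\dagger,\quad V_{mm}=0,\quad V_{mn}=\sigma_{mn}g_{mn}\quad(m<n).
\end{equation}
All the $\varepsilon_k$ and $g_{mn}$ are independent. The $\varepsilon_k$ have
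density $\rho(\varepsilon)=\rho_0e^{-\beta\varepsilon^2/2}$, with
$\rho_0=\sqrt{\beta/2\pi}$. The $g_{mn}$ are centered Gaussians with
$\av{|g|^2}=1$, real for $\beta=1$ (GOE) and circular complex for $\beta=2$
(GUE). The profile $\sigma_{mn}=\sigma_{nm}\ge0$ is arbitrary. It may depend on
$b$, provided it has a finite limit as $b\to0$. We write $h_{mn}=b\sigma_{mn}$.
The critical power-law ensemble \cite{MFDQS} is the case
\begin{equation}\label{crit}
h_{mn}^2=\frac{b^2}{2(r^2+b^2)},\qquad r=|m-n| .
\end{equation}

Kravtsov, Yevtushenko, Snajberk and Cuevas \cite{KYSC} found $\D$ for the
ensembles (\ref{model}) to first order in $b$ at fixed $bt$. For the ensemble
(\ref{crit}) they deduced, to that order, Chalker's form and the two regimes
above. Their formulas rest on the virial expansion of Refs.~\cite{YO,KYC}, which
represents the average as an integral over supermatrices, expands it in
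clusters, and evaluates the two-site cluster in a saddle-point approximation.
The two symmetry classes are handled separately. The same method has been
applied to the return probability \cite{KOY}. Section VII of Ref.~\cite{KYSC}
contains a simpler perturbative argument, but it reaches only the L\'evy tail.

The idea that resonant pairs of sites dominate at small $b$ is older. It is the
basis of Levitov's renormalization group \cite{Levitov}, from which Mirlin and
Evers \cite{ME} obtained the multifractal exponents. Pair expansions have also
been used for two-point functions of insulators \cite{KLP}. As noted in
Ref.~\cite{YO}, the resonance argument by itself gives no control of the terms
it omits.

In this paper we turn the pair picture into a short proof. The main observation
is that, once the energy has been fixed by shifting the diagonal, the identity
$[H,X]=0$ for functions $X$ of $H$ supplies an integrable bound. Dominated
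convergence then disposes of all other sites at once, and one integration by
parts gives the formulas for both symmetry classes.

Section~\ref{s:pair} contains the whole proof, for any fixed $N$.
Sections~\ref{s:time}--\ref{s:mom} derive the consequences for the critical
ensemble. There, as in Ref.~\cite{KYSC}, the infinite-chain and continuum limits
are taken in the first-order term. Section~\ref{s:thermo} is an independent
supplement. It gives an error bound that allows $N\to\infty$ to be taken first,
when the mean of the two energies is fixed and $1\ll t\ll b^{-10/9}$.

\section{Reduction to a resonant pair}\label{s:pair}

The following statement is the result expressed by Eqs.~(18)--(23) of
Ref.~\cite{KYSC}, through the two-level term.

\begin{theorem}\label{t:main}
In the ensemble (\ref{model}), fix $N$ and $\tau=bt>0$. As $b\to0$,
\begin{equation}\label{main}
\D_{mn}(t)=2\pi\rho_0\,\delta_{mn}+\D^{(2)}_{mn}(t)+o(b).
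\end{equation}
Here $\D^{(2)}_{mm}=-\sum_{n\ne m}\D^{(2)}_{mn}$ and, for $m\ne n$ and
$h=h_{mn}$,
\begin{equation}\label{closed}
\D^{(2)}_{mn}(t)=2\pi
\begin{cases}
h^2t\,e^{-h^2t^2}I_0(h^2t^2), & \beta=1,\\[3pt]
h^2t\,e^{-h^2t^2}+\tfrac{\sqrt\pi}{2}\,h\,\mathrm{erf}(ht), & \beta=2.
\end{cases}
\end{equation}
Likewise, $p\tilde\D_{mn}=2\pi\rho_0\delta_{mn}+p\tilde\D^{(2)}_{mn}+o(b)$ when
$p/b$ is fixed and has positive real part.
\end{theorem}

We take $m\ne n$ until the last step.

\paragraph*{Fixing the energy.}
Replace $\delta(H)$ in Eq.~(\ref{def}) by the equal matrix $\delta(H)e^{-itH}$.
A common shift of all the $\varepsilon_k$ then affects only the
$\delta$-function, because the two phases cancel. Measure all diagonal entries
from $\varepsilon_m$ and integrate over this shift, as in Wegner's bound on the
density of states \cite{Wegner}. This gives the exact formula
\begin{equation}\label{shift}
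\D_{mn}(t)=2\pi\av{\int_{\varepsilon_m=0}\prod_{k\ne m}d\varepsilon_k\;
[F(H)e^{-itH}]_{mn}\,[e^{itH}]_{nm}},\qquad
F(\lambda)=\prod_{k=1}^N\rho(\varepsilon_k-\lambda),
\end{equation}
where only $V$ remains to be averaged. Substitute $\varepsilon_n=b\xi$, which
produces the prefactor $b$.

\paragraph*{An integrable bound.}
If $X$ commutes with $H$, then
$(\varepsilon_m-\varepsilon_n)X_{mn}=-b[V,X]_{mn}$. Hence $|X_{mn}|$ and
$|X_{nm}|$ are at most $\|X\|\min(1,2M/|\xi|)$, where $M$ is the supremum of
$\|V\|$ over small $b$. Moreover,
$\lambda^2+(\varepsilon_k-\lambda)^2\ge\varepsilon_k^2/2$ for each $k$, and this
bounds $\|F(H)\|$ since $\varepsilon_m=0$. The modulus of the integrand in
Eq.~(\ref{shift}) is therefore at most
\begin{equation}\label{dom}
\rho_0^N\exp\Big(-\frac\beta4\max_{k\ne m,n}\varepsilon_k^2\Big)\,
\min\Big(1,\frac{4M^2}{\xi^2}\Big).
\end{equation}
This bound does not depend on $b$ or $t$. It is integrable, because the
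$\xi$-integral of the last factor is $8M$ and $\av{M}<\infty$.

\paragraph*{The limit.}
Fix $\xi$, the $g$'s, and nonzero values of $\varepsilon_k$ for $k\ne m,n$. The
block of $H$ on the sites $m,n$ is $bA$, with
\[
A=\begin{pmatrix}0&V_{mn}\\ V_{nm}&\xi\end{pmatrix}.
\]
Let $e_k$ be the site basis. For a unit eigenvector $A\varphi=\lambda\varphi$,
put
\[
\varphi_b=\varphi-b\sum_{k\ne m,n}\frac{(V\varphi)_k}{\varepsilon_k}\,e_k .
\]
Then $\varphi_b=\varphi+O(b)$ and $(H-b\lambda)\varphi_b=O(b^2)$, so
$e^{\pm itH}\varphi=e^{\pm i\tau\lambda}\varphi+O(b)$. Thus $e^{\pm itH}$ acts on
$e_m$ and $e_n$ as $e^{\pm i\tau A}$, up to $O(b)$. Also $He_m=O(b)$ and $F$ is
uniformly Lipschitz, so $F(H)e_m=F(0)e_m+O(b)$. The integrand in
Eq.~(\ref{shift}) is consequently
\[
\rho_0^2\prod_{k\ne m,n}\rho(\varepsilon_k)\;\big|[e^{i\tau A}]_{nm}\big|^2+o(1).
\]
Apply dominated convergence. The variables $\varepsilon_k$ integrate to one, and
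$2\pi\rho_0^2=\beta$. In terms of $v=H_{mn}$ and $w=b\xi$, Rabi's formula for
the $2\times2$ exponential gives Eq.~(\ref{main}) with
\begin{equation}\label{rabi}
\D^{(2)}_{mn}(t)=\beta\av{\int_{-\infty}^{\infty}
\frac{4|v|^2}{\Delta^2}\sin^2\frac{t\Delta}{2}\,dw},\qquad
\Delta^2=w^2+4|v|^2 .
\end{equation}
Since the bound (\ref{dom}) is uniform in $t$, the limit also passes through the
Laplace transform.

\paragraph*{The pair average.}
The Laplace transform of $4\Delta^{-2}\sin^2(t\Delta/2)$ is
$2/[p(p^2+\Delta^2)]$. Integrating over $w$, we get
\begin{equation}\label{pair}
\tilde\D^{(2)}_{mn}=\frac{2\pi\beta}{p}\av{\frac{|v|^2}{\sqrt{p^2+4|v|^2}}},
\qquad\text{that is,}\qquad
\D^{(2)}_{mn}(t)=2\pi\beta\int_0^t\av{|v|^2J_0(2|v|s)}ds .
\end{equation}
This Bessel function is familiar from the transient nutation of an
inhomogeneously broadened spin resonance \cite{Torrey}.

Let $j(t)=\av{J_0(2|v|t)}$. The density of $u=|v|$ is proportional to
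$u^{\beta-1}e^{-\beta u^2/2h^2}$, so one integration by parts gives
$\beta\av{u^2J_0(2ut)}=h^2(\beta j+tj')$. Therefore
\begin{equation}\label{both}
\D^{(2)}_{mn}(t)=2\pi h^2\Big[t\,j(t)+(\beta-1)\int_0^tj(s)\,ds\Big].
\end{equation}
Now $J_0(2|v|t)$ is the mean over $\theta$ of
$\cos[2t\,\mathrm{Re}(e^{i\theta}v)]$. The Gaussian variable
$\mathrm{Re}(e^{i\theta}v)$ has variance $h^2\cos^2\theta$ for $\beta=1$ and
$h^2/2$ for $\beta=2$. Hence $j=e^{-h^2t^2}I_0(h^2t^2)$ and $j=e^{-h^2t^2}$,
respectively, and Eq.~(\ref{both}) becomes Eq.~(\ref{closed}).

\paragraph*{The diagonal.}
By Eq.~(\ref{def}), $\sum_n\D_{mn}(t)=2\pi\av{[\delta(H)]_{mm}}$. It remains to
check that $\av{[\delta(H)]_{mm}}=\rho_0+O(b^2)$. Let $G(z)=(z-H)^{-1}$. In
$\av{G_{mm}(i0)}$, move all integration contours by
$\varepsilon_k\to\varepsilon_k-i$, a standard device for Gaussian disorder
\cite{CFS}. This replaces $G(i0)$ by $G(i)$ and inserts a $b$-independent weight
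of modulus $e^{\beta N/2}$. Because $V_{mm}=0$, we have
$G_{mm}(i)=(i-\varepsilon_m)^{-1}+O(b^2\|V\|^2)$. So $\av{G_{mm}(i0)}$ differs
from its value at $b=0$ by $O(b^2)$. Taking imaginary parts completes the proof
of Theorem~\ref{t:main}. \hfill$\square$

\medskip
Definition (\ref{def}) is Eq.~(47) of Ref.~\cite{KYSC}. That paper also uses the
product $\av{G_{mn}(i0)G_{nm}(-\omega)}$, which differs from $\tilde\D_{mn}$ by
$\av{G_{mn}(-i0)G_{nm}(-\omega)}$. For $m\ne n$ the opposite contour shift shows
that this difference is $O(b^2)$, whereas $\tilde\D^{(2)}_{mn}$ is of order one.

\section{Time domain and return probability}\label{s:time}

We turn to the critical ensemble. To the accuracy of Theorem~\ref{t:main} we may
put $h=b/(\sqrt2\,r)$. Define
\begin{equation}\label{d2}
d_2=\sqrt2\,\pi\rho_0\,b\av{|g|}=
\begin{cases}\sqrt2\,b,&\beta=1,\\ \pi b/\sqrt2,&\beta=2.\end{cases}
\end{equation}
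This is the known first-order value of the correlation dimension \cite{ME,KYC}.
Equations (\ref{closed}) and (\ref{pair}) take the scaling form
\begin{equation}\label{scaling}
\D^{(2)}_{mn}(t)=2\pi\rho_0\,\frac{d_2}{2r}\,S\Big(\frac{bt}{\sqrt2\,r}\Big),
\qquad
S(u)=\frac{\av{|g|\int_0^{2|g|u}J_0(s)\,ds}}{\av{|g|}}=
\begin{cases}
\sqrt{2\pi}\,u\,e^{-u^2}I_0(u^2),&\beta=1,\\[2pt]
\mathrm{erf}\,u+\frac{2}{\sqrt\pi}\,u\,e^{-u^2},&\beta=2.
\end{cases}
\end{equation}
In both cases $S(u)=2u/\av{|g|}+O(u^3)$ at small $u$, and $S(u)=1+O(u^{-2})$ at
large $u$. Hence
\begin{equation}\label{regimes}
\D^{(2)}_{mn}(t)\simeq\frac{\pi\beta b^2t}{r^2}\quad(r\gg bt),\qquad\qquad
\D^{(2)}_{mn}(t)\simeq2\pi\rho_0\,\frac{d_2}{2r}\quad(r\ll bt).
\end{equation}
The first expression is the L\'evy tail. The second is the leading order in $b$
of the multifractal law $(d_2/2r)(r/bt)^{d_2}$, multiplied by $2\pi\rho_0$.

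On the infinite chain, the first-order return probability
$P=\D_{mm}/2\pi\rho_0$ is
\begin{equation}\label{return}
P(t)=1-d_2\sum_{r\ge1}\frac1r\,S\Big(\frac{bt}{\sqrt2\,r}\Big)
=1-d_2\,[\ln(bt)+O(1)]\qquad(bt\ge1).
\end{equation}
To obtain the last form, split the sum at $r=bt$ and use the two estimates of
$S$.

\section{Frequency domain}\label{s:freq}

Let $q=\beta p/4h$, and take $p>0$ at first. In the first formula of
Eq.~(\ref{pair}), substitute $|v|=(p/2)\sinh(\theta/2)$ for $\beta=1$ and
$|v|^2=h^2s$ for $\beta=2$. The averages become
\begin{align}
\tilde\D^{(2)}_{mn}&=\frac{\sqrt{2\pi}}4\,q\int_0^\infty(\cosh\theta-1)\,
e^{-q^2(\cosh\theta-1)}\,d\theta
=\frac{\sqrt{2\pi}}4\,q\,e^{q^2}\big[K_1(q^2)-K_0(q^2)\big],&&\beta=1,\\
\tilde\D^{(2)}_{mn}&=\frac\pi q\int_0^\infty\frac{s\,e^{-s}\,ds}{\sqrt{s+q^2}}
=\frac\pi q\Big[q+\sqrt\pi\,\big(\tfrac12-q^2\big)e^{q^2}\mathrm{erfc}\,q\Big],
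&&\beta=2.
\end{align}
The closed forms extend analytically to $\mathrm{Re}\,p>0$. Their boundary
values at real $\omega$ are Eqs.~(29)--(32) of Ref.~\cite{KYSC}. For the critical
ensemble,
\begin{equation}\label{L}
q=\frac rL,\qquad L=\frac{2\sqrt2\,b}{\beta p},
\end{equation}
and the L\'evy tail reads $\tilde\D^{(2)}\simeq-\pi\beta b^2/(\omega r)^2$ for
$r\gg|L|$.

\section{Momentum representation and Chalker's conjecture}\label{s:mom}

Sum the first-order expression against $e^{i\kappa(n-m)}$ over the infinite
chain. The result is $(2\pi\rho_0/p)(1-f)$, which is the expansion of
Eq.~(\ref{chalker}), with
\[
f=4\pi\rho_0\sum_{r\ge1}(1-\cos\kappa r)
\av{\frac{|v_r|^2}{\sqrt{p^2+4|v_r|^2}}},\qquad v_r=\frac{bg}{\sqrt2\,r}.
\]
Put $x=|\kappa|L$, $s=|\kappa|r$ and $a=\beta|g|x/2$, so that $2|v_r|/p=a/s$.
The sum is a Riemann sum with mesh $|\kappa|$. As $\kappa\to0$ at fixed $x$ with
$\mathrm{Re}\,x>0$, it tends to
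\begin{equation}\label{f}
f(x)=\frac{d_2}{\av{|g|}}\av{|g|\,\Phi\big(\tfrac12\beta|g|x\big)},\qquad
\Phi(a)=\int_0^\infty\frac{a\,(1-\cos s)}{s\sqrt{a^2+s^2}}\,ds
=\int_0^{\pi/2}\frac{1-e^{-a\sin\theta}}{\sin\theta}\,d\theta .
\end{equation}
The passage to the limit is allowed because
$|a^2+s^2|^{1/2}\ge s\,\mathrm{Re}\,x/|x|$. The last equality follows from
\[
\frac1{s\sqrt{a^2+s^2}}=\frac2\pi\int_0^{\pi/2}
\frac{d\theta}{s^2+a^2\sin^2\theta},\qquad
\int_0^\infty\frac{1-\cos s}{s^2+y^2}\,ds=\frac{\pi(1-e^{-y})}{2y}.
\]
Thus $f$ depends on $\kappa$ and $\omega$ only through $x$, and Eq.~(\ref{f})
gives it for both symmetry classes. Its two limits can be read off directly.

Since $|\Phi(a)|\le\frac\pi2|a|e^{|a|}$, the function $f$ is entire, and
\begin{equation}\label{small}
f(x)=\tfrac14(\pi\beta)^{3/2}\,b\,x+O(bx^2)\qquad(x\to0).
\end{equation}
The linear term is the singularity $|\kappa|$ of the L\'evy flights.

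For large $x$, write $\Phi(a)=\int_0^1(1-e^{-ay})\,dy/(y\sqrt{1-y^2})$. When
$\mathrm{Re}\,a\ge0$, dropping the square root changes this by a bounded amount.
What remains is the exponential integral $\int_0^a(1-e^{-y})\,dy/y$, which equals
$\ln(1+a)+O(1)$ in that half-plane. Averaging over $g$ gives
\begin{equation}\label{large}
f(x)=d_2\,[\ln x+O(1)]\qquad(|x|\ge1,\ \mathrm{Re}\,x\ge0).
\end{equation}
This is $x^{d_2}-1$ to first order in $b$, with the same $d_2$ as in the return
probability. It is the confirmation of Chalker's conjecture stated in
Ref.~\cite{KYSC}.

Real frequencies correspond to $x=ik$. For $k>0$, the identity
$\mathrm{Im}\,\Phi(iy)=\frac\pi2\int_0^yJ_0(s)\,ds$ gives
$\mathrm{Im}f(ik)=\frac\pi2d_2\,S(\beta k/4)$. This reproduces Eqs.~(38) and (40)
of Ref.~\cite{KYSC}, except that the error function in Eq.~(40) should carry a
plus sign, as Eqs.~(42) and (44) there also require.

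\section{Uniformity in the matrix size}\label{s:thermo}

Nothing above depends on this section. Here we show that the limit $N\to\infty$
can also be taken first, if the mean of the two energies is fixed, as in
Ref.~\cite{KYC}. For $\mathrm{Im}\,\omega>0$ put
\[
\tilde\C_{mn}(\omega)=\av{G_{mn}(\omega/2)\,G_{nm}(-\omega/2)},\qquad
\C_{mn}(t)=\frac1{2\pi}\int e^{-i\omega t}\,\tilde\C_{mn}(\omega)\,d\omega ,
\]
with the integral along a horizontal line. The symbols $\lesssim$ and $O(\cdot)$
now involve absolute constants only.

\begin{theorem}\label{t:unif}
There is an absolute constant $c>0$ with the following property. In the ensemble
(\ref{crit}), suppose that $\vartheta=(1+bt)^5/\sqrt t\le c$. Then, for all $N$
and all $m\ne n$, with $h=h_{mn}$,
\[
|\C_{mn}(t)-\D^{(2)}_{mn}(t)|\lesssim\vartheta\,h^2t,\qquad
|\tilde\C_{mn}(\omega)-\tilde\D^{(2)}_{mn}|\lesssim
(\vartheta+|\omega|^{1/2})\,h^2t^2\quad(\mathrm{Im}\,\omega=2/t).
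\]
\end{theorem}

\paragraph*{Second moments.}
The hypothesis makes $b$ and $b^2t$ small. From Eq.~(\ref{crit}),
\begin{equation}\label{conv}
\sum_{k\ne m}h_{mk}^2\lesssim b^2,\qquad
\sum_{k\ne m,n}h_{mk}^2h_{kn}^2\lesssim b^2h_{mn}^2 ,
\end{equation}
the second because one of $|m-k|$, $|k-n|$ is at least $r/2$. Let
$|\mathrm{Im}\,z|=1/t$. We remove sites one at a time, as in the method of
Aizenman and Molchanov \cite{AM}. By the Schur complement formula, the average of
$|G_{mm}|^2$ over $\varepsilon_m$ alone is at most $\alpha=\pi\rho_0t$. Also
$G_{mn}=G_{mm}\sum_{k\ne m}H_{mk}G^{(m)}_{kn}$, where $G^{(m)}$ is the resolvent
with site $m$ removed. Hence
$\av{|G_{mn}|^2}\le\alpha\sum_{k\ne m}h_{mk}^2\langle|G^{(m)}_{kn}|^2\rangle$.
By Eq.~(\ref{conv}) and induction on the number of sites, every principal
submatrix of $H$ satisfies
\begin{equation}\label{mom}
\av{|G_{kk}|^2}\le\alpha,\qquad\av{|G_{kl}|^2}\le2\alpha^2h_{kl}^2\quad(k\ne l).
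\end{equation}

\paragraph*{Removing the other sites.}
Let $H_2$ be the block of $H$ on $m,n$, with off-diagonal entry $v$. Let $G'$ be
the resolvent of the complementary block, $B$ the $(N-2)\times2$ coupling block,
and $\Sigma=B^\dagger G'B$. The matrices $H_2$, $G'$, $B$ are independent. With
$\|\cdot\|$ now the Hilbert--Schmidt norm, Eqs.~(\ref{conv}) and (\ref{mom}) give
\[
\av{\|G'B\|^2}\lesssim b^2t,\qquad
\av{|\Sigma_{mn}|^2}=\sum_{k,l\ne m,n}h_{mk}^2\av{|G'_{kl}|^2}h_{ln}^2
\lesssim b^2t\,h^2 .
\]
The block of $G$ on $m,n$ is $\hat G=(z-H_2-\Sigma)^{-1}$, and its operator norm
is at most $t$. Cramer's rule gives
\[
\det(z-H_2)\,G_{mn}=(v+\Sigma_{mn})\det(1+\Sigma\hat G)=:v+R .
\]
Since $t\|\Sigma\|\le t\|B\|\,\|G'B\|\le t^2\|B\|^2$, we obtain
\[
|R|\le2\,(1+t^2\|B\|^2)^2\,\big(|\Sigma_{mn}|+|v|\,\|G'B\|\big).
\]
For a polynomial of degree at most two in Gaussian variables, each $L^k$ norm is
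at most a constant, depending only on $k$, times the $L^2$ norm \cite{Janson}.
Use this and the Cauchy--Schwarz inequality in the average over $B$, and then
average over $G'$. The result, conditional on $H_2$, is
\begin{equation}\label{R}
\av{|R|^2\mid H_2}\lesssim(1+bt)^8\,b^2t\,(h^2+|v|^2)
\le\vartheta^2(h^2+|v|^2).
\end{equation}
The same estimate holds for $G_{nm}$.

\paragraph*{Integrating over the pair.}
Put $\mu=(\varepsilon_m+\varepsilon_n)/2$, $w=\varepsilon_n-\varepsilon_m$ and
$Q(z)=z^2-\Delta^2/4$, with $\Delta$ as in Eq.~(\ref{rabi}). Then
$\det(\pm z-H_2)=Q(z\mp\mu)$. The joint density of $\mu,w$ is at most $\rho_0^2$
and equals $\rho_0^2[1+O(|\mu|^{1/2}+|w|^{1/2})]$. For $z=E+i/t$, Eq.~(\ref{R})
therefore gives
\begin{equation}\label{C}
\tilde\C_{mn}(2z)=\rho_0^2\av{\iint
\frac{|v|^2+O\big((\vartheta+|\mu|^{1/2}+|w|^{1/2})(h^2+|v|^2)\big)}
{Q(z-\mu)\,Q(z+\mu)}\,d\mu\,dw}.
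\end{equation}
We have $1/Q(z)=-(2/\Delta)\int_0^\infty e^{izs}\sin(s\Delta/2)\,ds$. By
Plancherel's formula, the term $|v|^2$ contributes exactly the Laplace transform
of Eq.~(\ref{rabi}).

For the error term we use, with $\nu=0$ or $1/2$,
\[
\frac1{|Q(E+i/t)|}\lesssim\frac{t^2}{1+t\Delta},\qquad
W_\nu:=\int\frac{(|E|+\Delta)^\nu\,dE}{|Q(E+i/t)|}
\lesssim\frac{t^{1-\nu}\ln(2+t\Delta)}{(1+t\Delta)^{1-\nu}} .
\]
Indeed, one linear factor of $Q$ has modulus at least $1/t$ and the other has
modulus $\gtrsim\Delta+1/t$. This gives the first bound. It also gives the second
on $|E|\le2(\Delta+1/t)$, and outside this interval $|Q|\gtrsim E^2$.

In the time domain, $|e^{-2izt}|=e^2$. Take $E\pm\mu$ as integration variables
and use $|w|\le\Delta$. The error is
\[
\lesssim\av{(h^2+|v|^2)\int(\vartheta W_0^2+W_0W_{1/2})\,dw}
\lesssim h^2(\vartheta t+\sqrt t\,)\lesssim\vartheta h^2t .
\]
In the frequency domain, bound $1/|Q(z+\mu)|$ by its supremum and use
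$|\mu|\le|E-\mu|+|E|$. The error is
$\lesssim h^2[(\vartheta+|E|^{1/2})t^2+t^{3/2}]$. This proves
Theorem~\ref{t:unif}. \hfill$\square$

\medskip
The errors in Theorem~\ref{t:unif} are summable over $n$. At fixed $bt$ or $p/b$,
the sums over $n\ne m$ that enter $P(t)$ and $f$ therefore change by
$O(b^{3/2})$ when $\D^{(2)}$ is replaced by $\C$, uniformly in $N$. The L\'evy
tail also holds without sending $b$ to zero. Whenever $\vartheta\le c$,
\[
\C_{mn}(t)=\frac{\pi\beta b^2t}{r^2}
\Big[1+O(\vartheta)+O\big((bt/r)^2\big)\Big]\qquad\text{for all }r\ge bt .
\]

\section{Conclusion}

{\bf (i)} For any fixed $N$ and $b\to0$ at fixed $bt$, the first-order density
correlation function of Ref.~\cite{KYSC} is the Rabi transition probability
integrated over the detuning. The proof needs only the shift formula
(\ref{shift}) and the commutator bound (\ref{dom}). The orthogonal and unitary
results are the two cases of Eq.~(\ref{both}).

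{\bf (ii)} For the critical ensemble, this term contains the scaling law, the
L\'evy tail and the multifractal logarithms. In the continuum limit it gives
Chalker's function as the single average (\ref{f}).

{\bf (iii)} With the mean energy fixed and $1\ll t\ll b^{-10/9}$, the
off-diagonal remainder obeys a summable bound that is uniform in $N$.

Like the analytical results of Ref.~\cite{KYSC}, these statements concern the
first order in $b$. They do not show that the logarithms in Eqs.~(\ref{return})
and (\ref{large}) sum to exact powers at fixed $b$. We have not addressed the
numerical results of that paper or its comparison with classical walks on
fractals.

\end{document}
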